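# A TRICHOTOMY FOR CLASSES OF LIPSCHITZ FUNCTIONS CLOSED UNDER COMPOSITION AND CONSTRAINED MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## Preface

Decomposition replaces a large optimization problem by a smaller one whose objective is the optimal value of a subproblem. The subproblem may itself have been obtained in this way. A class of nonsmooth functions meant to support such methods should therefore be stable under optimization. This paper determines which stable classes consist of semismooth functions and which of them support subgradient methods.

## ABSTRACT

A *calculus* is a class of locally Lipschitz functions that contains the real polynomials and is closed under composition and under maximization over compact sets $\{h\le0\}$ with $h$ in the class. We prove that all members of a calculus are semismooth if and only if their restrictions to boxes are definable in a single o-minimal structure.

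We also prove an alternative. Either every Lipschitz function on every box is the restriction of a member, or every member obeys the chain rule along absolutely continuous curves and has a null set of stationary values. The single function $x^2\sin(1/x)$ generates the first case. In the second case, under a constraint qualification and the usual step size and noise conditions, bounded runs of a constrained subgradient method accumulate only at stationary points.

## 1. INTRODUCTION

Our subject is the choice of a class of locally Lipschitz functions $f,h$ on $R^n$ for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)\le0 .$$

Mifflin [14] sought a class that contains the objectives produced by decomposition and on which algorithms converge. He introduced the semismooth functions. He proved that they are closed under composition and include the maxima and minima of compact families of continuously differentiable functions. However, they are not closed under further maximization. We ask what happens when both operations can be repeated freely. A class that allows this, and contains the polynomials, is called a *calculus* (Definition 1).

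The standard examples come from o-minimal structures. Locally Lipschitz functions definable in such a structure are semismooth (Bolte, Daniilidis and Lewis [1]) and satisfy a Sard theorem [2]. The stochastic subgradient method converges on them (Davis, Drusvyatskiy, Kakade and Lee [6]). Bolte and Pauwels [3] develop the underlying chain rule, and Traoré [19] treats piecewise smooth functions beyond stratification. Examples in [4,16] show that the derivative rules for value functions can fail without definability. These works give sufficient conditions and counterexamples. We give necessary and sufficient conditions, by showing that every calculus is of exactly one of three kinds, all of which occur.

1. **Tame.** The restrictions of its members to boxes are definable in one o-minimal structure. This happens exactly when all members are semismooth.
2. **Intermediate.** Some member is not semismooth. Still, as in the tame case, every member obeys the chain rule along absolutely continuous curves and has a null set of stationary values.
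3. **Universal.** Every Lipschitz function on every box is the restriction of a member.

Thus semismoothness can survive repeated optimization only in the presence of o-minimality. For the subgradient method it is enough that a single Lipschitz function on a box cannot be produced. In particular, the convergence theorem of [6] extends from o-minimal structures to all structures on the real field that do not define the integers.

In section 3 we characterize the first kind by proving a theorem of the complement. Wilkie's theorem of this type [20] assumes smoothness and uniform bounds on numbers of components. Ours uses maximization in place of both. The sets we work with are modelled on those of Miller and Speissegger [15], and one step adapts the finiteness argument of Knight, Pillay and Steinhorn [13].

In section 4 we give a criterion for universality. Its method of coding a sequence by real numbers is due to Hieronymi [10]; see also [9]. The closest predecessors of our alternative are the dimension theorem of Hieronymi and Miller [11] and the generic smoothness results of Hieronymi and Walsberg [12]. Our use of midpoints of gaps also comes from that literature. Those results allow all first-order definitions, whereas a calculus is given neither negation nor limits.

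In section 5 we prove the chain rule and the Sard theorem for every calculus that is not universal. In section 6 we apply them to the constrained problem.

## 2. DEFINITIONS AND EXAMPLES OF CALCULI

A *box* is a product of nondegenerate compact intervals, and $B(x,r)$ is a closed ball. A *gap* of a compact subset of $R$ is a bounded component of its complement. Fibers of a set $X$ in a product are written $X_x$.

Let $f:R^n\to R$ be locally Lipschitz, with Clarke generalized gradient $\partial f$. Its *stationary values* are the numbers $f(x)$ with $0\in\partial f(x)$. It is *semismooth* [14] if, for all $x$ and $d$, the numbers $\langle g_k,d\rangle$ converge whenever

$$t_k\downarrow0,\qquad \theta_k/t_k\to0,\qquad g_k\in\partial f(x+t_kd+\theta_k).$$

A vector $p$ is a *proximal subgradient* of $f$ at $x$ if, for some $\sigma\in(0,1]$,

$$\sigma\,[f(x)+\langle p,y\rangle-f(x+y)]\le|y|^2\quad\text{for all }|y|\le\sigma. \tag{2.1}$$

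A *structure* consists of Boolean algebras of subsets of the spaces $R^n$ that contain the semialgebraic sets and are closed under products and projections. Its sets, and functions with such graphs, are *definable*. It is *o-minimal* if its subsets of $R$ are finite unions of points and intervals [8].

From [5, Chapter 2] and [1], respectively, we have the following.

**Proposition 1.** *Let $f$ be locally Lipschitz.*

(a) *$\partial f(x)$ is the convex hull of the limits of proximal subgradients at points tending to $x$.*

(b) *If the restrictions of $f$ to boxes are definable in an o-minimal structure, then $f$ is semismooth.*

**Definition 1.** A class $\mathcal C$ of locally Lipschitz functions $R^n\to R$, $n=1,2,\dots$, is a *calculus* if

(a) it contains all polynomials with real coefficients,

(b) it contains $E(f_1,\dots,f_m)$ whenever it contains $E,f_1,\dots,f_m$, and

(c) it contains $x\mapsto\max[f(x,u):u\in U]$ whenever $f,h\in\mathcal C$ and $U=\{u:h(u)\le0\}$ is nonempty and compact.

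No constraint qualification is imposed on $U$. Every set of locally Lipschitz functions generates a calculus.

**Definition 2.** A calculus is *tame* if the restrictions of its members to boxes are all definable in one o-minimal structure. It is *universal* if every Lipschitz function on every box is the restriction of a member.

For any structure, the locally Lipschitz functions with definable restrictions to boxes form a calculus. If this calculus is universal, the structure defines $\{1/k:k\ge1\}$ and hence the integers. The structure generated by the powers of two does not define the integers [7]. Its calculus contains the distance to $\{0\}\cup\{2^{-k}:k\ge0\}$, which is not semismooth. So this calculus is neither tame nor universal.

From now on $\mathcal C$ is a fixed calculus. It contains $|x|=\max[\langle x,u\rangle:|u|^2\le1]$. It is therefore closed under finite maxima and minima.

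A *closed condition* is one equivalent to $h\le0$ for some $h\in\mathcal C$. A *constraint set* is a compact set defined by a closed condition. By taking maxima and minima, we see that closed conditions are preserved by "and", "or", and both quantifiers over a fixed constraint set. Substituting $c+ru$ with $|u|\le1$ also allows quantifiers over a ball with variable center and radius. Projections of constraint sets are constraint sets. The distance to a nonempty constraint set belongs to $\mathcal C$.

**Definition 3.** A *$\Sigma$-set* is a set

$$\{x:(x,y)\in S\text{ for some }y\in Z\},$$

where $S$ is semialgebraic and $Z$ is a constraint set. A *$\Sigma$-function* is a function whose graph is a $\Sigma$-set.

The $\Sigma$-sets are closed under finite unions, intersections and products. By the Tarski–Seidenberg theorem they are closed under projections. They include the semialgebraic sets and the graphs of members of $\mathcal C$ over boxes. Hence a closed condition in bounded variables, and also its negation, defines a $\Sigma$-set. We use these rules without further comment.

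**Lemma 1.** *Let $X$ be a bounded $\Sigma$-set.*

(a) *$X$ has an exhaustion. By this we mean sets $X^s$, $0\le s\le1$, growing as $s$ decreases, such that $X=\bigcup_{s>0}X^s$ and $\{(x,s):x\in X^s\}$ is a constraint set.*

(b) *For any exhaustion, the open set $X^\circ=\bigcup_{s>0}\operatorname{int}X^s$ equals $\{\psi>0\}$ for some $\psi\in\mathcal C$, and $X\setminus X^\circ$ is a meager $\Sigma$-set.*

*Proof:* Let $B$ be a box containing $X$. Write $S$ as a finite union of sets $\{p=0,\ q_1>0,\dots,q_l>0\}$. Replacing each $q_i>0$ by $q_i\ge s$ and requiring $x\in B$ gives (a).

For (b), the pairs $(u,r)\in B\times[0,1]$ with $r=0$ or $B(u,r)\subset X^r$ form a constraint set. Let $\psi(x)$ be the maximum of $r-|x-u|$ over this set. Then $\{\psi>0\}=X^\circ$. The $\Sigma$-set $X\cap\{\psi\le0\}$ is covered by the boundaries of the compact sets $X^{1/k}$. □

The set $X^0$ may be much larger than the closure of $X$. Since $\Sigma$-sets are countable unions of compact sets, a $\Sigma$-set has empty interior exactly when it is meager. We then call it *thin*.

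## 3. SEMISMOOTH CALCULI

In this section we derive o-minimality from the following condition:

$$\text{every constraint set in }R\text{ has finitely many components.} \tag{3.1}$$

**Lemma 2.** *If (3.1) holds, every $\Sigma$-set $X\subset R$ is a finite union of points and intervals.*

*Proof:* After a semialgebraic homeomorphism of $R$ onto $(-1,1)$, we may assume that $X$ is bounded. By Lemma 1 and (3.1), $X^\circ$ is a finite union of intervals. The set $Y=X\setminus X^\circ$ is thin. So each $Y^s$ with $s>0$ is finite, and $Y$ is countable.

Suppose $Y$ is infinite. We may assume that it accumulates at $0$ from the right. Consider the constraint set

$$W=\{(y,s):0\le y\le1,\ 0\le s\le y/2,\ \text{and } s=0\text{ or }y\in Y^s\}.$$

Put $\phi(y)=\max W_y$ and $\hat\phi(x)=\max[s-|x-y|:(y,s)\in W]$. Then $\hat\phi\in\mathcal C$, and

$$\Gamma=\{x\in[0,1]:\hat\phi(x)=\phi(x)\}=\{x:(x,\hat\phi(x))\in W\}$$

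is a constraint set.

Let $x\in(0,1]$, and let $(y,\phi(y))$ attain $\hat\phi(x)$. Then $\hat\phi(y)\le\hat\phi(x)+|x-y|=\phi(y)$, so $y\in\Gamma$. Also $|x-y|\le y/2$, because $\hat\phi(x)\ge0$. Hence $\Gamma$ accumulates at $0$ from the right, and by (3.1) it contains an interval $(0,\eta)$. There $\phi$ is continuous and vanishes off a countable set, so it vanishes identically. But $\phi>0$ on $Y\cap(0,\eta)$, a contradiction. □

**Theorem 1.** *If (3.1) holds, the $\Sigma$-sets form an o-minimal structure.*

*Proof:* Call a connected $\Sigma$-set a *cell* if it is open, or if deleting some coordinate maps it homeomorphically onto its image. It suffices to prove:

$(P_n)$ Every $\Sigma$-set in $R^n$, and its complement, is a finite union of cells.

Lemma 2 gives $(P_1)$. Assume $(P_n)$. Then the $\Sigma$-sets in $R^n$ form a Boolean algebra.

It is enough to prove $(P_{n+1})$ for bounded $\Sigma$-sets $X$. Indeed, a coordinatewise semialgebraic homeomorphism maps $R^{n+1}$ onto an open cube. The bounded case then applies to the image of a given set, and next to the complement of that image in the cube.

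Call a $\Sigma$-set $A\subset R^n$ *good* for $X$ if $(A\times R)\cap X$ and $(A\times R)\setminus X$ are finite unions of cells. We must cover $R^n$ by finitely many good sets.

*Step 1. Thin sets are good.* A thin set is a finite union of cells $A$ that are not open. Deleting a coordinate maps $A\times R$ homeomorphically onto a $\Sigma$-set in $R^n$. Apply $(P_n)$ there and pull the cells back.

*Step 2. A bounded $\Sigma$-function on a bounded set $A\subset R^n$ is continuous on an open $\Sigma$-set $A^\circ\subset A$ with $A\setminus A^\circ$ thin.* Project an exhaustion of the graph. This gives an exhaustion of $A$. For $s>0$ the function has compact graph over $A^s$, so it is continuous there. Apply Lemma 1(b).

*Step 3. Reduction to a bound on fibers.* Fix an exhaustion of $X$ and a box $B$ whose interior contains the closure of $X$. Then $Z=B\setminus X^\circ$ is a constraint set. Put

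$$Y=(X\setminus X^\circ)\cup\{z\in Z:|p-z|=\operatorname{dist}(p,Z)\text{ for some }p\in X^\circ\}.$$

The second set is a dense subset of the boundary of $X^\circ$. Hence $Y$ is a thin $\Sigma$-set whose closure contains the boundary of $X$. Let $\nu(x)$ be the cardinality of $Y_x$. We claim that $R^n$ is good for $X$ provided that

$$\{x:\nu(x)>N\}\text{ is thin for some }N. \tag{3.2}$$

The sets $\{\nu\ge k\}$ are $\Sigma$-sets, and hence so are the sets $\{\nu=k\}$. On $\{\nu=k\}$ the points $\xi_1<\dots<\xi_k$ of the fiber are $\Sigma$-functions. By Steps 1 and 2 we need only consider an open cell $A\subset\{\nu=k\}$, with $k\le N$, on which they are continuous.

Their graphs form a closed subset of $A\times R$, which therefore contains all boundary points of $X$ in $A\times R$. Each of the $k+1$ open bands that they determine is a cell, and it lies in $X$ or in its complement. The graph of $\xi_i$ is handled by applying $(P_n)$ to $\{x\in A:(x,\xi_i(x))\in X\}$ and to its complement in $A$. This proves the claim.

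*Step 4. If $T\subset R^{n+1}$ is a bounded $\Sigma$-set with projection $A\subset R^n$, then $\sup T_x$ and $\inf T_x$ are $\Sigma$-functions on $A$.* By symmetry and rescaling, consider $\rho(x)=\sup T_x$ with $0<\rho<1$. Apply Step 3 to $X=\{(x,y):x\in A,\ 0<y<\rho(x)\}$, with the exhaustion

$$X^s=\{(x,y):y\ge s,\ (x,y')\in T^s\text{ for some }y'\ge y+s\}.$$

Here $X^\circ=\{(x,y):0<y<\rho^\circ(x)\}$ for a lower semicontinuous function $\rho^\circ\ge0$ on $R^n$. Each fiber of $X\setminus X^\circ$ is empty or has interior. By the Kuratowski–Ulam theorem it is empty for a residual set of $x$. Also $\rho^\circ$ is continuous at a residual set of points. When both properties hold, $Y_x\subset\{0,\rho^\circ(x)\}$. So (3.2) holds with $N=2$, and the complement of $X$ is a $\Sigma$-set.

Thus, over $A$, the set $\{y\ge\rho(x)\}$ is a $\Sigma$-set, and hence so is $\{y>\rho(x)\}$. We can now repeat the argument for the $\Sigma$-set $\{0<y<1-\rho(x)\}$. This shows that $\{y\le\rho(x)\}$ is a $\Sigma$-set. Therefore the graph of $\rho$ is one too.

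*Step 5. Condition (3.2) always holds.* By Lemma 2 and Baire's theorem, $Y_x$ is infinite exactly when $Y^s_x$ contains a nondegenerate closed interval for some $s>0$. This defines a $\Sigma$-set of points $x$, which is thin by the Kuratowski–Ulam theorem. So $A=\{0<\nu<\infty\}$ is a $\Sigma$-set. For $x\in A$ define:

- $w(x)$ as the infimum of $1$ and all $s\in(0,1]$ for which some $y\in Y_x$ is not in $Y^s_x$;
- $\gamma(x)$ as the infimum of $1$ and all distances between distinct points of $Y_x$;
- $\theta(x)$ as the infimum of $1$ and all $|x'-x|$, $x'\in A$, for which $B(y,\gamma(x)/3)$ misses $Y_{x'}$ for some $y\in Y_x$.

The functions $w$ and $\gamma$ are positive, and they are $\Sigma$-functions by Step 4. Since $Y_{x'}=Y^{w(x')/2}_{x'}$, missing $Y_{x'}$ is the negation of a closed condition in $x'$, $y$, $\gamma(x)$ and $w(x')$. So $\theta$ is also a $\Sigma$-function.

By Step 2, $w$ and $\gamma$ are continuous on an open $\Sigma$-set $A^\circ$ with $A\setminus A^\circ$ thin. Continuity of $w$ makes $Y$ closed in $A^\circ\times R$. Thus, for $x'$ near $x\in A^\circ$, each point of $Y_{x'}$ is within $\gamma(x)/3$ of a unique point of $Y_x$. Continuity of $\gamma$ makes this correspondence injective. It is onto for all $x'$ near $x$ exactly when $\theta(x)>0$.

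Every nonempty open subset of $A^\circ$ contains a point minimizing $\nu$ on that subset, and there $\theta>0$. Hence $A^\circ\cap\{\theta=0\}$ is thin. On $A^\circ\cap\{\theta>0\}$ the function $\nu$ is locally constant. This set is a finite union of connected sets, so $\nu$ is bounded on it. This proves (3.2). □

**Theorem 2.** *A calculus is tame if and only if all its members are semismooth.*

*Proof:* One implication is Proposition 1(b). For the other, suppose the calculus is not tame. By Theorem 1 some constraint set $K\subset R$ has infinitely many gaps. They accumulate at some point from one side. The member $\operatorname{dist}(\cdot,K)$ has both derivatives $1$ and $-1$ in every gap, so it is not semismooth. □

## 4. UNIVERSAL CALCULI

A *scale* is a set $D=\{d_1>d_2>\cdots\}\subset(0,1]$, with $d_k\to0$, such that $\bar D=D\cup\{0\}$ is a constraint set.

Every calculus that is not tame has a scale. Indeed, Theorem 1 gives a constraint set $K\subset[0,1]$ with infinitely many gaps. Their half-lengths, together with $0$, form the constraint set

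$$\{r\in[0,1]:x\pm r\in K\text{ and }\operatorname{dist}(x,K)=r\text{ for some }x\in[0,1]\}.$$

Fix a scale $D$. A *family* is a bounded $\Sigma$-set $X\subset D^j\times R^k$, regarded as the collection of its fibers $X_i$, $i\in D^j$. A *compact family* is the collection of fibers $W_i$, $i\in D^j$, of a constraint set $W$. An exhaustion turns a family into the compact family $X_i^s$, indexed by $(i,s)\in D^{j+1}$.

**Lemma 3.** *If $W$ is a compact family, $f\in\mathcal C$ and $B$ is a box, then*

$$\{(i,x)\in D^j\times B:f(x,u)\le0\text{ for all }u\in W_i\}$$

*is a $\Sigma$-set.*

*Proof:* We may assume that $\emptyset\ne W\subset\bar D^j\times R^k$. Each $i\in D^j$ is isolated in $\bar D^j$. So the condition holds exactly when, for some $\sigma\in(0,1]$,

$$\max[\sigma f(x,u)-|i-i'|:(i',u)\in W]\le0.\qquad\square$$

In particular, for a compact family of subsets of $R$, the statement that $(l,r)$ is a gap of $W_i$ defines a $\Sigma$-set. It says that $l<r$, that $l,r\in W_i$, and that $(u-l)(r-u)\le0$ on $W_i$.

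**Theorem 3.** *Suppose $\mathcal C$ has a scale and a family of finite subsets of $[0,1]$ whose union is dense in $[0,1]$. Then $\mathcal C$ is universal.*

*Proof:* Let $P\subset D^j\times[0,1]$ be the family. For $d=d_k$ put

$$Q_k=\{0,1\}\cup\{v:(i,v)\in P^d\text{ for some }i\in[d,1]^j\}.$$

These sets are finite and increasing, their union is dense, and they form a compact family indexed by $d_k$. For $a\in[0,1)$ let $l_k(a)\le a<r_k(a)$ be the consecutive points of $Q_k$ around $a$. Put

$$\rho_k(a)=\frac{a-l_k(a)}{r_k(a)-l_k(a)} .$$

By Lemma 3, all three are $\Sigma$-functions of $(d_k,a)$. The pairs $(d_{k-1},d_k)$ also form a $\Sigma$-set. We apply $\rho_k$ to vectors coordinatewise. For any $a\in[0,1)$ and $c\in[0,1)^N$, it follows that

$$T=\{\rho_k(c):k\ge2,\ l_k(a)>l_{k-1}(a)\}$$

is a $\Sigma$-set. Given nonempty open sets $O_1,O_2,\dots\subset(0,1)^N$, we shall choose $a$ and $c$ so that

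$$T=\{t_1,t_2,\dots\}\quad\text{with }t_j\in O_j\text{ for every }j. \tag{4.1}$$

Start with $k_0=1$, $a_0=0$ and $C_0=(0,1)^N$. Suppose we have $k_j$, a point $a_j\in Q_{k_j}\setminus\{1\}$ and an open box $C_j$. Write $b_j=r_{k_j}(a_j)$. Choose $K>k_j$ so large that $r_K(a_j)<b_j$ and each side of $C_j$ contains two points of $Q_K$. Let $k_{j+1}$ be the first $k>K$ with $r_k(a_j)<r_K(a_j)$. Put $a_{j+1}=r_{k_{j+1}}(a_j)$. Then

$$a_j<a_{j+1}<b_{j+1}\le r_K(a_j)<b_j .$$

Each side of $C_j$ contains a gap of $Q_{k_{j+1}}$, and $\rho_{k_{j+1}}$ maps that gap affinely onto $(0,1)$. So there is an open box $C_{j+1}$, with closure in $C_j$, such that $\rho_{k_{j+1}}(C_{j+1})\subset O_{j+1}$.

Let $a=\lim a_j$ and $c\in\bigcap C_j$. For $k_j\le k<k_{j+1}$ we have $a_j<a<b_{j+1}\le r_k(a_j)$, and hence $l_k(a)=a_j$. Thus $l_k(a)$ increases exactly at $k_1,k_2,\dots$, and (4.1) holds.

Now let $U\subset(0,1)^n$ be open and nonempty. Cover $U$ by balls $B(p_j,\varepsilon_j)$ with $B(p_j,3\varepsilon_j)\subset U$. Apply (4.1) with

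$$O_j=\{(p,r):|p-p_j|<\varepsilon_j/2,\ |r-2\varepsilon_j|<\varepsilon_j/2\}.$$

The open balls with center $p$ and radius $r$, for $(p,r)\in T$, have union $U$. Therefore the member

$$\psi(x)=\max[s(r-|x-p|):0\le s\le1,\ (p,r)\in T^s]$$

is positive exactly on $U$. Taking complements and rescaling, we find that every compact set is a constraint set.

Finally, let $f$ be Lipschitz with constant $L$ on a box. Its graph is compact, and on that box

$$f(x)=\max[z-L|x-u|:(u,z)\in\operatorname{graph}f].\qquad\square$$

**Theorem 4.**

(a) *A calculus having a scale with $d_{k+1}/d_k\to1$ is universal.*

(b) *If every member of a calculus that depends on one variable has one-sided derivatives everywhere, then the calculus is tame.*

*Proof:* In (a), the quotients $d/d'\le1$, with $d,d'\in D$, are dense in $[0,1]$. Apply Theorem 3 to this family of singletons.

In (b), suppose the calculus is not tame, and take a scale $D$. The right derivative of $\operatorname{dist}(\cdot,\bar D)$ at $0$ must be $0$. Evaluating at $(d_k+d_{k+1})/2$ gives $d_{k+1}/d_k\to1$. By (a) the calculus is universal, which contradicts the hypothesis. □

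*Remarks:* Mifflin's example of a function that is not semismooth is $x^2\sin(1/x)$. Its zeros give the scale $\{1/k\}$, so it generates a universal calculus. So does the $C^\infty$ function $e^{-1/x^2}\sin(1/x)$. Arbitrary real constants are essential here, since $a$ and $c$ carry the description of the function being represented.

Every $C^\infty$ function on $[-1,1]$ is a sum of two $C^\infty$ functions, each definable in some o-minimal structure [18]. Hence two tame calculi can together generate a universal one. In particular, there is no largest calculus of semismooth functions.

## 5. THE CHAIN RULE AND STATIONARY VALUES

In this section we show that a calculus that is not universal supplies Lipschitz curves with uniform bounds, and we integrate along them. For a set of pairs $(v,u)$ with $v\in[0,1]$, let $\operatorname{pr}$ denote its projection to the $v$-axis. A subset of $[0,1]$ is *$\eta$-dense* if every point of $[0,1]$ is at distance at most $\eta$ from it.

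**Lemma 4.** *Let $D$ be a scale and $X$ a family of subsets of $[0,1]\times[0,1]^k$. There is a compact family $Y_{i,d,e}$, with $d\in D$ and $e\in D^{k+1}$, such that*

(a) *$Y_{i,d,e}\subset X_i$ is the graph of a map whose coordinates are Lipschitz with constant $1/d$, and*

(b) *for all $i$ and $d$ there is an $e$ for which every point of $\operatorname{pr}X_i$ is within $(2k+1)d$ of $\operatorname{pr}Y_{i,d,e}$.*

*Proof:* Add $d$ to the index and exhaust $X$. By total boundedness, every point of $\operatorname{pr}X_i$ is within $d$ of $\operatorname{pr}X_i^s$ for small $s\in D$.

In each set of the resulting compact family, keep the points $(v,u)$ such that

$$d(u_1'-u_1)\le|v'-v|\quad\text{for all }(v',u')\text{ in that set.}$$

By Lemma 3 the kept points form a family. On each of its sets, $u_1$ is a function of $v$ with Lipschitz constant $1/d$. For any $v_0$ in the projection of an original set, a maximizer of $du_1-|v-v_0|$ over that set is kept, by the triangle inequality. It satisfies $|v-v_0|\le d$.

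Exhaust again, at the cost of a further distance $d$, to obtain a compact family. Repeat for $u_2,\dots,u_k$. □

When $v=0$ throughout, Lemma 4 is a choice principle. Each set of $Y$ has at most one point, and each nonempty $X_i$ contains a nonempty set of $Y$.

**Lemma 5.** *Suppose $\mathcal C$ is not universal. Let $X$ be a bounded $\Sigma$-set of points $(\eta,a,v,u)$ with $v\in[0,1]$. Suppose that for each $\eta\in(0,1]$ there is an $a$ such that $\operatorname{pr}X_{\eta,a}$ is $\eta$-dense. Then there is an $L$ with the following property. For arbitrarily small $\eta$, some $X_{\eta,a}$ contains the graph of an $L$-Lipschitz map on an interval of length $1/L$.*

*Proof:* Rescale so that $a$ and $u$ lie in unit cubes, with $u\in[0,1]^k$.

Suppose first that $\mathcal C$ is tame. Choose $u(\eta,a,v)\in X_{\eta,a,v}$ definably. By $C^2$ cell decomposition [8], there is an $N$ such that, for each $(\eta,a)$, the interval $[0,1]$ splits into at most $N$ points and open intervals of the following kind. On each open interval, either $u$ is undefined or each coordinate of $u$ is convex or concave. If $\eta<1/(2N)$, then $u$ is defined on the longest interval. On its middle third, each coordinate has Lipschitz constant at most $3N$. This proves the lemma in the tame case.

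Otherwise fix a scale $D$. For $\eta\in D$, let $A_\eta$ be the set of $a$ such that $\operatorname{pr}X^s_{\eta,a}$ is $2\eta$-dense for some $s>0$. Density is a closed condition in $(\eta,a,s)$. So $A$ is a family, and its sets are nonempty.

Apply the choice principle to $A$. The sets $X_{\eta,a}$ belonging to the chosen points $a$ form a family. Apply Lemma 4 to that family. We obtain a compact family of graphs, whose domains we denote by $\Gamma_i$. For all $\eta,d\in D$, one of these graphs lies in some $X_{\eta,a}$, has coordinates with Lipschitz constant $1/d$, and has a $(2\eta+(2k+1)d)$-dense domain.

For $d'\in D$, take the midpoints of those gaps of $\Gamma_i$ that have length at least $d'$. By Lemma 3 this gives a family of finite sets. By Theorem 3 its union is not dense. So some open interval in $[0,1]$, say of length $3\lambda$, contains no midpoint of any gap of any $\Gamma_i$. Let $J$ be its middle third.

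If $\Gamma_i$ is $\delta$-dense with $\delta<\lambda$, then $J\subset\Gamma_i$. Otherwise a point of $J$ would lie in a gap whose midpoint is within $\delta$ of it. Now fix $d$ with $(2k+1)d<\lambda/2$. For every $\eta\in D$ below $\lambda/4$ we obtain a graph over $J$ with Lipschitz constant $\sqrt k/d$. □

Let $E,f_1,\dots,f_m\in\mathcal C$, and put $\Phi=(f_1,\dots,f_m)$ and $F=E\circ\Phi$ on $R^n$. We work with the outer estimate of $\partial F$ from [14, Theorem 4]:

$$G(x)=\operatorname{conv}\Big\{\sum_iw_ig_i:\ w\in\partial E(\Phi(x)),\ g_i\in\partial f_i(x)\Big\}. \tag{5.1}$$

When $m=1$ and $E$ is the identity, $G=\partial F$.

**Lemma 6.** *Suppose $\mathcal C$ is not universal, and let $B\subset R^n$ be a box. There is a $c\in(0,1]$ with the following property. Let $x_0,g_0\in B$, $r,\ell\in(0,1]$ and $\delta\in[0,1]$, with $\delta r\le c\ell$. Then every closed interval of length $\ell$ contains a point at distance at least $c\ell$ from*

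$$V=\{F(x)-\langle g_0,x\rangle:\ |x-x_0|\le r,\ \operatorname{dist}(g_0,G(x))\le\delta\}.$$

*Proof:* Let $f\in\mathcal C$ have $q$ variables. An *$\varepsilon$-certificate* for $(f,x,g)$ consists of points $x^0,\dots,x^q\in B(x,\varepsilon)$, proximal subgradients $p^l$ of $f$ at $x^l$, and convex weights $\lambda_l$, such that

$$\Big|g-\sum_l\lambda_lp^l\Big|\le\varepsilon.$$

By Proposition 1(a), each $g\in\partial f(x)$ has a certificate for every $\varepsilon>0$. For bounded $x$ and $\varepsilon\le1$, all these data are bounded. By (2.1) they form a $\Sigma$-set.

Suppose that $x$, $g$, an $\varepsilon$-certificate and a scalar $\omega$ are Lipschitz functions of $v$ on an interval $J\subset[0,1]$. We claim that

$$\Big|\int_J\omega\,[(f\circ x)'-\langle g,x'\rangle]\,dv\Big|\le C\varepsilon, \tag{5.2}$$

where $C$ depends only on $f$ and on the bounds and Lipschitz constants of these functions.

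Wherever $x^l$ and $f\circ x^l$ are differentiable, applying (2.1) on both sides of $v$ gives $(f\circ x^l)'=\langle p^l,(x^l)'\rangle$. So the integrand equals, almost everywhere,

$$\sum_l\omega\lambda_l\big[(f\circ x-f\circ x^l)'-\langle p^l,(x-x^l)'\rangle\big]+\omega\Big\langle\sum_l\lambda_lp^l-g,\ x'\Big\rangle .$$

The last term is $O(\varepsilon)$. Both $f\circ x-f\circ x^l$ and $x-x^l$ are $O(\varepsilon)$. Integrating the other terms by parts therefore proves (5.2).

Now define a bounded $\Sigma$-set $X$ of points $(\eta,a,v,u)$, with $\eta\in(0,1]$ and $v\in[0,1]$. The parameter is $a=(x_0,g_0,r,\ell,\delta,z_0)$. Its first five entries range as in the statement, but with $\delta r\le\eta\ell$. The vector $u$ lists:

- a point $\xi\in B(0,1)$, which determines $x=x_0+r\xi$;
- convex weights $\mu_0,\dots,\mu_n$;
- vectors $w_j\in R^m$ and $g_{ji}\in R^n$, for $0\le j\le n$ and $1\le i\le m$;
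- $\eta\ell$-certificates for all $(E,\Phi(x),w_j)$ and all $(f_i,x,g_{ji})$.

With $g=\sum_{j,i}\mu_jw_{ji}g_{ji}$, we require

$$|g-g_0|\le\delta,\qquad F(x)-\langle g_0,x\rangle=z_0+\ell v. \tag{5.3}$$

Suppose the lemma is false. Its failure for $c=\eta/2$, on an interval $[z_0,z_0+\ell]$, gives an $a$ for which $\operatorname{pr}X_{\eta,a}$ is $\eta$-dense. Lemma 5 then supplies, for arbitrarily small $\eta$, a parameter $a$ and an $L$-Lipschitz curve $u(v)$ on an interval of length $1/L$. Differentiating (5.3) along this curve gives

$$\ell=\sum_j\mu_j\big[(E\circ\Phi\circ x)'-\langle w_j,(\Phi\circ x)'\rangle\big]+\sum_{j,i}\mu_jw_{ji}\big[(f_i\circ x)'-\langle g_{ji},x'\rangle\big]+r\langle g-g_0,\xi'\rangle$$

almost everywhere. Integrating and using (5.2), we obtain

$$\ell/L\le C\eta\ell+\delta r\le(C+1)\eta\ell .$$

Here $C$ and $L$ do not depend on $\eta$ or $a$. This is impossible for small $\eta$. □

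**Theorem 5.** *Suppose $\mathcal C$ is not universal, and let $F$ and $G$ be formed from members of $\mathcal C$ as in (5.1).*

(a) *The set $\{F(x):0\in G(x)\}$ has Lebesgue measure zero.*

(b) *For every absolutely continuous curve $x(t)$ and almost every $t$,*

$$(F\circ x)'(t)=\langle g,x'(t)\rangle\quad\text{for all }g\in G(x(t)).$$

*Proof:* For (a), take $g_0=0$, $\delta=0$ and $r=1$ in Lemma 6. The set $V$ omits a fixed fraction of every short interval, so it is null by the Lebesgue density theorem. Countably many unit balls cover $R^n$.

For (b), restrict $t$ to a compact interval. Choose $B$ to contain all the points $x(t)$ and all the sets $G(x(t))$, and take $c$ from Lemma 6. Suppose (b) fails. Then there are a $\kappa\in(0,1)$ and a set of times of positive outer measure at which both derivatives exist, $|x'|<1/\kappa$, and

$$|(F\circ x)'-\langle g,x'\rangle|>2\kappa\quad\text{for some }g\in G(x(t)).$$

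Put $\delta=c\kappa^2$ and cover $B$ by finitely many balls of radius $\delta$ centered in $B$. We obtain $g_0\in B$ and a subset $T$ of these times, of positive outer measure, on which this $g$ can be taken in $B(g_0,\delta)$. The function $z(t)=F(x(t))-\langle g_0,x(t)\rangle$ satisfies $|z'|>\kappa$ on $T$.

Let $t_0\in T$ be a point of outer density of $T$. For small $\tau>0$, put $x_0=x(t_0)$, $r=\tau/\kappa$ and $\ell=\kappa\tau$. Then $\delta r=c\ell$, and $V$ contains $z(T\cap[t_0,t_0+\tau])$.

Consider the interval of length $\ell$ that starts at $z(t_0)$ and extends in the direction of $z'(t_0)$. By differentiability and density at $t_0$, all its points are within $o(\tau)$ of $V$, uniformly. This contradicts Lemma 6. □

## 6. STATIONARITY AND CONVERGENCE

We return to the problem of section 1. Several constraints can be combined by taking their maximum. As in [14], we use Merrill's map

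$$M(x)=\begin{cases}\partial f(x)&\text{if }h(x)<0,\\ \operatorname{conv}(\partial f(x)\cup\partial h(x))&\text{if }h(x)=0,\\ \partial h(x)&\text{if }h(x)>0.\end{cases}$$

A point $x$ is *stationary* if $h(x)\le0$ and $0\in M(x)$. Consider the iteration

$$x_{k+1}=x_k-\alpha_k(g_k+e_k),\qquad g_k\in M(x_k), \tag{6.1}$$

where

$$\alpha_k\ge0,\qquad\sum\alpha_k=\infty,\qquad\sum\alpha_k^2<\infty,\qquad\sum\alpha_ke_k\text{ converges.} \tag{6.2}$$

For deterministic steps, the last condition holds almost surely if the errors $e_k$ are martingale differences with bounded variances.

The map $M$ has nonempty convex values, and its graph over a closed ball is compact. So [6, Theorem 3.2] gives the following.

**Proposition 2.** *Let (6.1) and (6.2) hold with all $x_k$ in a closed ball $K$, and let $\varphi$ be continuous. Suppose $\{\varphi(x):x\in K,\ 0\in M(x)\}$ has empty interior. Suppose also that along each absolutely continuous solution $x:[0,\infty)\to K$ of $x'\in-M(x)$, the function $\varphi$ is nonincreasing, and is nonconstant if $0\notin M(x(0))$. Then $\varphi(x_k)$ converges, and every accumulation point $\bar x$ of $\{x_k\}$ satisfies $0\in M(\bar x)$.*

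**Theorem 6.** *Let $f$ and $h$ belong to a calculus that is not universal, and suppose $0\notin\partial h(x)$ whenever $h(x)\ge0$. If a bounded sequence satisfies (6.1) and (6.2), then $f(x_k)$ converges and every accumulation point is stationary.*

*Proof:* Let $K$ be a closed ball containing the sequence. On $K$, elements of $\partial f$ have norm at most some $L$. On $K\cap\{h\ge0\}$, elements of $\partial h$ have norm at least some $\beta>0$. Put $\mu=1+L/\beta$ and $\varphi=f+\mu\max(h,0)$.

We show that along a solution of $x'\in-M(x)$ in $K$,

$$(\varphi\circ x)'\le-|x'|^2\quad\text{almost everywhere.} \tag{6.3}$$

Apply Theorem 5(b) to $f$ and to $h$. Where $h<0$, equality holds in (6.3). Where $h>0$, we have $|x'|\ge\beta$, so the derivative is at most $L|x'|-\mu|x'|^2\le-|x'|^2$.

At almost every time with $h=0$, we have $(h\circ x)'=0$. Write $-x'=\lambda g+(1-\lambda)\hat g$, with $g\in\partial f(x)$, $\hat g\in\partial h(x)$ and $\lambda\in[0,1]$. Then $-|x'|^2=\lambda(f\circ x)'$. If $\lambda=0$, this would force $\hat g=0$. So $\lambda>0$, and (6.3) follows.

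If $0\notin M(x(0))$, then $|x'|$ is bounded away from zero for small times. Thus the descent hypothesis of Proposition 2 holds.

Every zero of $M$ is feasible, so $\varphi=f$ there. At such a point either $0\in\partial f(x)$, or $h(x)=0$ and $0\in\partial f(x)+y\,\partial h(x)$ for some $y\ge0$. In the second case $0\in G(x,y)$, where $G$ is formed from $E(z_1,z_2,z_3)=z_1+z_2z_3$ and the inner functions $f(x),h(x),y$. By Theorem 5(a), the values of $f$ in both cases form a null set.

Proposition 2 now applies. All accumulation points are feasible, so $\varphi(x_k)-f(x_k)\to0$. □

*Remark:* The assumption on $\partial h$ holds if $h$ is semiconvex on $R^n$ in the sense of [14] and is negative somewhere. If $f$ is also semiconvex, then [14, Theorem 9] shows that the accumulation points are optimal.

Our last result shows that the hypothesis on the calculus cannot be weakened.

**Theorem 7.** *For a calculus $\mathcal C$ the following are equivalent.*

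(a) *$\mathcal C$ is not universal.*

(b) *Every $f\in\mathcal C$ satisfies the chain rule of Theorem 5(b) with $G=\partial f$.*

(c) *Every $f\in\mathcal C$ has a null set of stationary values.*

(d) *For every $f\in\mathcal C$, the values $f(x_k)$ converge along every bounded sequence with $x_{k+1}\in x_k-\partial f(x_k)/k$.*

*Proof:* Theorem 5, and Theorem 6 with $h=-1$, show that (a) implies the other statements.

For the converse we use the classical example discussed in [17]. Let $A\subset R$ be measurable, with both $A$ and its complement meeting every interval in positive measure. Let $f$ be a primitive of the function equal to $1$ on $A$ and $-1$ elsewhere. Then $\partial f=[-1,1]$ everywhere, and $f$ is constant on no interval.

A universal calculus has a member that agrees with $f$ on $[-2,3]$. This member violates (b) and (c). Choosing the subgradients $\pm1$ so that $x_k$ sweeps back and forth across $[0,1]$ shows that it violates (d). □

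Theorems 2 and 7 together give the trichotomy stated in section 1.
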